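# A RESCALED LOCAL RELAXATION SCHEME FOR MPECS: M-STATIONARY LIMITS WITHOUT LINEAR INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mathematical program with equilibrium constraints (MPEC) does not change when its complementarity variables are rescaled, but the local relaxation of Steffensen and Ulbrich does. We ask whether this affects the limit points. With a common scale, limits of second order points are known to be M-stationary under the MPEC-LICQ. We show that this fails under the constant rank condition MPEC-CRCQ, even for linear data. We then give each variable its own scale and let the scales tend to zero at separated rates. For a class of smoothing functions that contains both original choices, we prove that a limit of local minimizers or second order points is M-stationary if it satisfies the MPEC-CRCQ. The same holds for approximate second order points, provided the tolerance is small relative to the scales and the multipliers of the curved constraints stay bounded. For exact points, the weaker MPEC-CPLD suffices if the data and the smoothing function are real analytic and the scales are powers with rationally independent exponents. For $C^\infty$ data no choice of scales has this last property. One explicit parameter rule serves both theorems.

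**1. Introduction.** The subject of this paper is the MPEC

$$(1.1)\qquad \min\ f(x)\quad\text{s.t.}\quad g(x)\ge0,\quad h(x)=0,\quad 0\le x_1\perp x_2\ge0$$

in the variables $x=(x_0,x_1,x_2)\in\mathbb R^n\times\mathbb R^p\times\mathbb R^p$, with $C^2$ functions $f,g,h$. A relaxation method replaces (1.1) by a family of nonlinear programs. It is judged by the stationarity of its limit points and by the constraint qualification needed to prove it.

For the relaxation $x_{1j}x_{2j}\le t$ of Scholtes [Sch01], limits of second order points are M-stationary under the MPEC-LICQ. Steffensen and Ulbrich [SU10] proposed a *local* relaxation, which alters each complementarity set only in a small triangle at the origin. They proved C-stationarity of limits under the MPEC-CRCQ, and M-stationarity under the MPEC-LICQ and a second order condition. The first result was extended to the MPEC-CPLD in [HKS12]. To our knowledge, the MPEC-LICQ has not been removed from the second. It is also required for the second order augmented Lagrangian method of [ASS18] when the multipliers are unbounded.

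Other methods reach M-stationarity in different ways. The schemes of [KDB09, KS13] do so under the MPEC-CPLD, see [HKS13]. They are not local, and for approximate KKT points they guarantee in general only weak stationarity [KS15]. A disjunctive version is analyzed under the MPEC-LICQ in [LS26]. In [WB26], a piecewise form of M-stationarity is obtained for a smoothing method under an additional second order condition. Augmented Lagrangian methods that use the complementarity set, or an envelope of its indicator function, need still weaker qualifications [JKMW23, WTP26], but they penalize constraints instead of solving a relaxed program.

Our starting point is that the local relaxation depends on the units in which $x_{1j}$ and $x_{2j}$ are measured. For the Scholtes constraint, a change of units only changes the parameter. For the local relaxation, it changes the shape of the relaxed set. *Can the units be chosen, independently of the problem, so that limit points are M-stationary without the MPEC-LICQ?*

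The answer is yes. We assume throughout that the smoothing function has third order contact with the absolute value, as both choices in [SU10] do. With $2p$ separated scales, the MPEC-CRCQ suffices (Theorem 5.1). This covers all problems with affine $g$ and $h$. It also covers sufficiently accurate inexact solutions, under a multiplier bound that is automatic for exact ones. For analytic data and smoothing function, exact solutions and rationally independent rates, the MPEC-CPLD suffices (Theorem 5.2). Section 6 shows that a common scale fails, that stretching all pairs alike fails, and that no choice of scales works for $C^\infty$ data under the MPEC-MFCQ.

The mechanism is the following. If the two scales of a pair are very different, the normal of the relaxed boundary is almost parallel to an axis, except on a short piece where it turns. Only this piece produces multipliers that violate M-stationarity. It is strongly curved, so a second order point can lie on it only if other constraints hold it in place. Separating the scales prevents that.

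The device is a smooth counterpart of Charnes's perturbation method for degenerate linear programs [Cha52]. Degeneracy is also resolved by perturbation in Gfrerer's pivoting method for M-stationary points [Gfr14]. One parameter per pair already appears, for a different purpose, in the numerical section of [SU10]. Our results are asymptotic. If consecutive scales differ by a given factor, their total range grows exponentially with $p$, and we make no claim about numerical efficiency.

**2. Preliminaries.** Let $\mathcal I=\{1,2\}\times\{1,\dots,p\}$. For $\ell=(i,j)\in\mathcal I$ we write $x_\ell=x_{ij}$ and denote the corresponding unit vector by $e_\ell$. The indices $(1,j)$ and $(2,j)$ form the *pair* $j$, and $\ell'$ is the other index in the pair of $\ell$. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the iteration index, and $a\asymp b$ if $a\lesssim b\lesssim a$.

DEFINITION 2.1. A feasible point $\bar x$ is *M-stationary* if there are $\lambda\ge0$, $\mu$ and $\hat\nu$ with

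$$\nabla f(\bar x)=\nabla g(\bar x)\lambda+\nabla h(\bar x)\mu+\sum_\ell\hat\nu_\ell e_\ell,\qquad \lambda_ig_i(\bar x)=0,\qquad \hat\nu_\ell\bar x_\ell=0,$$

such that each pair satisfies $\hat\nu_{1j},\hat\nu_{2j}>0$ or $\hat\nu_{1j}\hat\nu_{2j}=0$. *C-stationarity* asks only for $\hat\nu_{1j}\hat\nu_{2j}\ge0$. *Strong stationarity* asks for $\hat\nu_{1j},\hat\nu_{2j}\ge0$ whenever $\bar x_{1j}=\bar x_{2j}=0$.

For feasible $\bar x$, let $\mathcal A$ be the indexed family of functions

$$g_i\ \ (g_i(\bar x)=0),\qquad h_i,\ -h_i,\qquad x_\ell,\ -x_\ell\ \ (\bar x_\ell=0).$$

All of them vanish at $\bar x$. A subfamily is *positively dependent* if a nontrivial nonnegative combination of its gradients at $\bar x$ is zero, and *positively independent* otherwise.

DEFINITION 2.2. At $\bar x$ we say that

1. the *MPEC-CRCQ* holds if the gradients of every subfamily of $\mathcal A$ have constant rank near $\bar x$;
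2. the *MPEC-CPLD* holds if the gradients of every positively dependent subfamily are linearly dependent at all points near $\bar x$;
3. the *MPEC-MFCQ* holds if every positively dependent subfamily contains some $\{h_i,-h_i\}$ or $\{x_\ell,-x_\ell\}$.

The MPEC-LICQ, that is, linear independence of the gradients of the listed $g_i,h_i,x_\ell$, implies 1 and 3. Each of 1 and 3 implies 2.

The next two lemmas are uniform versions of known arguments, cf. [AES10] and [AMS05]. For $\mathcal G\subset\mathcal A$ put $\mathcal N(\mathcal G,y)=\{d:\nabla\psi(y)^Td=0\ \forall\psi\in\mathcal G\}$.

LEMMA 2.1. *Let the MPEC-CRCQ hold at $\bar x$. There is $C$ such that the following holds for all $\mathcal G\subset\mathcal A$ and all $y$ near $\bar x$.*

1. *For each $\psi_0\in\mathcal A$, either $|\psi_0(y)|\le C\max_{\psi\in\mathcal G}|\psi(y)|$, or there is $d\in\mathcal N(\mathcal G,y)$ with $\nabla\psi_0(y)^Td=1$ and $\|d\|\le C$.*
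2. *For all real $c_\psi$ and all $d\in\mathcal N(\mathcal G,y)$,*
$$\Big|\sum_{\psi\in\mathcal G}c_\psi\,d^T\nabla^2\psi(y)d\Big|\le C\Big\|\sum_{\psi\in\mathcal G}c_\psi\nabla\psi(y)\Big\|\,\|d\|^2 .$$

*Proof.* There are finitely many subfamilies, so we may fix $\mathcal G$. Choose $b_1,\dots,b_r\in\mathcal G$ whose gradients are a basis of the span of the gradients of $\mathcal G$ at $\bar x$. They remain a basis nearby.

If $\nabla\psi_0(\bar x)$ lies outside this span, the least norm solution of $\nabla b_i(y)^Td=0$, $\nabla\psi_0(y)^Td=1$ is bounded near $\bar x$. Otherwise Lemma A.1 gives $\psi_0=\Psi(b_1,\dots,b_r)$ with $\Psi(0)=0$, and the first alternative holds.

For part 2, write $\psi=\Psi_\psi(b_1,\dots,b_r)$ for each $\psi\in\mathcal G$, and put $\tilde c_i=\sum_\psi c_\psi\partial_i\Psi_\psi$. Then $\sum c_\psi\nabla\psi=\sum\tilde c_i\nabla b_i$, which bounds $\tilde c$. Since $\nabla b_i^Td=0$, the chain rule gives $\sum c_\psi d^T\nabla^2\psi\,d=\sum\tilde c_i\,d^T\nabla^2b_i\,d$. □

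LEMMA 2.2. *Let the MPEC-CPLD hold at $\bar x$. There is $C$ with the following property. If $y$ is near $\bar x$ and $v=\sum_{\psi\in\mathcal A}c_\psi\nabla\psi(y)$ with $c\ge0$, then $v=\sum c'_\psi\nabla\psi(y)$ with*

$$c'\ge0,\qquad \operatorname{supp}c'\subset\operatorname{supp}c,\qquad \|c'\|\le C\|v\|.$$

*If $\psi(y)\le0$ for all $\psi\in\operatorname{supp}c$, then in addition $c'_\psi=c_\psi$ whenever $\psi(y)<0$.*

*Proof.* Let $S_0$ be the union of the minimal positively dependent subfamilies of $\operatorname{supp}c$. By Carathéodory's theorem, rewrite the part of the sum over $S_0$ as a nonnegative combination of gradients from $S_0$ that are linearly independent at $y$. Leave the other coefficients unchanged, and call the result $c'$.

A minimal positively dependent subfamily of $\operatorname{supp}c'$ would lie in $S_0$, so its gradients would be independent at $y$. This contradicts the MPEC-CPLD. Hence $\operatorname{supp}c'$ is positively independent, and the bound follows by continuity and finiteness.

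Now let $\psi(y)\le0$ on $\operatorname{supp}c$, and let $\{\psi_0,\dots,\psi_r\}\subset\operatorname{supp}c$ be minimal positively dependent. Then $\sum w_i\nabla\psi_i(\bar x)=0$ with all $w_i>0$. The vectors $\nabla\psi_1(\bar x),\dots,\nabla\psi_r(\bar x)$ are independent, since subtracting a multiple of a relation among them would give a nonnegative relation with smaller support. By the MPEC-CPLD and Lemma A.1, $\psi_0=\Psi(\psi_1,\dots,\psi_r)$ with $\Psi(0)=0$ and $\partial_i\Psi(0)=-w_i/w_0<0$. Thus $\psi_0(y)\ge0$, and so $\psi_0(y)=0$. As $\psi_0$ was arbitrary, all members of $S_0$ vanish at $y$. □

**3. Relaxation.** We use the following smoothing functions.

ASSUMPTION 3.1. $\theta\in C^2[-1,1]$ satisfies $\theta(\pm1)=1$, $\theta'(\pm1)=\pm1$, and $c_0(1-z^2)\le\theta''(z)\le C_0(1-z^2)$ for some $c_0,C_0>0$.

This is in force throughout. It holds for both functions used in [SU10],

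$$\theta_{\sin}(z)=1-\tfrac2\pi\cos\tfrac{\pi z}2,\qquad \theta_{\rm pol}(z)=\tfrac18(3+6z^2-z^4).$$

Let $\phi=\theta$ on $[-1,1]$ and $\phi(z)=|z|$ elsewhere. Then $\phi$ is convex, of class $C^2$, and bounded away from zero. For a vector of scales $t\in(0,1)^{\mathcal I}$ put

$$u_\ell=x_\ell/t_\ell,\qquad z_j=u_{1j}-u_{2j},\qquad \Phi_j(x,t)=u_{1j}+u_{2j}-\phi(z_j).$$

The relaxed problem is

$$R(t)\qquad \min\ f(x)\quad\text{s.t.}\quad g(x)\ge0,\quad h(x)=0,\quad x_1,x_2\ge0,\quad \Phi(x,t)\le0 .$$

If all scales agree, this is the problem of [SU10]. In general it is that problem, with parameter 1, for the MPEC written in the variables $u_\ell$. The exactness results of [SU10] therefore carry over. Pair $j$ is relaxed only inside the triangle with vertices $(0,0)$, $(t_{1j},0)$, $(0,t_{2j})$. A strongly stationary point $x^*$ satisfying the second order sufficient condition RNLP-SOSC of [SU10] is a strict local minimizer of $R(t)$ once $t_\ell\le x_\ell^*$ for all positive $x^*_\ell$.

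Define

$$\alpha_{1j}=1-\phi'(z_j),\quad \alpha_{2j}=1+\phi'(z_j),\qquad \delta_{1j}=1+z_j,\quad \delta_{2j}=1-z_j .$$

Then

$$(3.1)\qquad \frac{\partial\Phi_j}{\partial x_{ij}}=\frac{\alpha_{ij}}{t_{ij}},\qquad d^T\nabla^2\Phi_j\,d=-\phi''(z_j)\Big(\frac{d_{1j}}{t_{1j}}-\frac{d_{2j}}{t_{2j}}\Big)^2\le0 .$$

We call pair $j$ *curved* if $|z_j|<1$ and *flat* otherwise.

LEMMA 3.1. *Let $\ell$ belong to pair $j$.*

1. *We have $u_\ell\ge\Phi_j/2$. If $\alpha_\ell>0$, then $u_\ell\le1+\Phi_j/2$.*
2. *If the pair is flat and $u_\ell<u_{\ell'}$, then $\Phi_j=2u_\ell$, $\alpha_{\ell'}=0$ and $\nabla^2\Phi_j=0$.*
3. *If the pair is curved, then, with constants depending only on $\theta$,*
$$\alpha_{\ell'}\asymp\delta_\ell^2,\qquad u_\ell-\Phi_j/2\asymp\delta_\ell^3,\qquad \phi''(z_j)\asymp\delta_\ell\delta_{\ell'} .$$

*Proof.* We have $u_\ell-\Phi_j/2=(\phi(z_j)\pm z_j)/2$, with the plus sign for $\ell=(1,j)$. Parts 1 and 2 follow because $|z|\le\phi(z)\le\max(1,|z|)$. For part 3, integrating $\theta''\asymp1-z^2$ from $-1$ gives $1+\theta'(z)\asymp(1+z)^2$ and then $\theta(z)+z\asymp(1+z)^3$. The other endpoint is treated in the same way. □

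Since $\alpha_{1j}+\alpha_{2j}=2$, part 1 shows that $\Phi_j\le1$ implies $x_\ell\le2t_\ell$ for at least one $\ell$ in pair $j$. Hence, if $t^k\to0$, $x^k\to\bar x$, and the violation of the constraints of $R(t^k)$ at $x^k$ tends to zero, then $\bar x$ is feasible for (1.1).

Each pair has an aspect ratio and a *turning scale*,

$$\eta_j=t_{2j}/t_{1j},\qquad \rho_j=t_{1j}\eta_j^{3/2}=t_{2j}\eta_j^{1/2}.$$

DEFINITION 3.1. A sequence $t^k\to0$ is *separated* if $\eta_j^k\to0$ for all $j$ and

(S1) each ratio $t^k_m/t^k_\ell$ with $m\ne\ell$, and each ratio $\rho^k_j/t^k_\ell$, tends to $0$ or to $\infty$;

(S2) $\|t^k\|^2/\rho^k_j\to0$ for all $j$.

For example, the geometric rule $t_{ij}=\tau\eta^{2j+i-3}$ is separated if $\eta\to0$ and $\tau=O(\eta^{2p})$. So is the power rule

$$(3.2)\qquad t_{ij}^k=\tau_k^{a_{ij}},\qquad a_{ij}=2^{(2j+i-3)/(6p)},\qquad \tau_k\to0 .$$

Indeed, the exponents in (3.2) are linearly independent over $\mathbb Q$, because $X^{6p}-2$ is irreducible. This gives (S1). They lie in $[1,4/3]$, so the exponent $(3a_{2j}-a_{1j})/2$ of $\rho_j$ is at most $3/2$. This gives (S2).

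**4. Properties of the Relaxation.** The Lagrangian of $R(t)$ is

$$\mathcal L=f-\lambda^Tg-\mu^Th-\sum_\ell\nu_\ell x_\ell+\sum_j\xi_j\Phi_j,\qquad \lambda,\nu,\xi\ge0 .$$

With $\gamma_{ij}=\xi_j\alpha_{ij}/t_{ij}\ge0$ we have

$$(4.1)\qquad \nabla f-\nabla_x\mathcal L=\nabla g\,\lambda+\nabla h\,\mu+\sum_\ell\nu_\ell e_\ell+\sum_\ell\gamma_\ell(-e_\ell).$$

We read the right-hand side as a nonnegative combination of the gradients of $g_i$, $\pm h_i$, $x_\ell$ and $-x_\ell$. Let $\gamma_{\rm c}$ be the largest $\gamma_{ij}$ over the curved pairs, or zero if there is no curved pair.

For $\varepsilon\ge0$, the *$\varepsilon$-active* constraints at $x$ are all $h_i$, the $g_i$ with $g_i(x)\le\varepsilon$, the bounds with $x_\ell\le\varepsilon$, and the $\Phi_j$ with $\Phi_j\ge-\varepsilon$.

DEFINITION 4.1. A point $x$ with multipliers $(\lambda,\mu,\nu,\xi)$ is an *$(\varepsilon,K)$-point* of $R(t)$ if

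(a) no constraint is violated by more than $\varepsilon$, only $\varepsilon$-active constraints have nonzero multipliers, and $\|\nabla_x\mathcal L\|\le\varepsilon$;

(b) $d^T\nabla^2_{xx}\mathcal L\,d\ge-K\|d\|^2$ for all $d$ orthogonal to the gradients of the $\varepsilon$-active constraints.

A $(0,0)$-point is called a *second order point*. The multipliers are *sign consistent* if $\lambda_ig_i\le0$, $\mu_ih_i\le0$, $\nu_\ell x_\ell\le0$ and $\xi_j\Phi_j\ge0$ for all indices.

Thus a second order point is a KKT point satisfying the weak second order necessary condition. The approximate notion is modelled on [AHRS17], but $K$ need not be small. The multipliers of a KKT point are sign consistent, and so are those of an exterior penalty method.

LEMMA 4.1. *Let the MPEC-CPLD hold at $\bar x$. There is $C$ with the following property. Let $t$ be small, let $x$ be near $\bar x$ with $\Phi(x,t)\le1$, and let the multipliers be sign consistent with $\|\nabla_x\mathcal L\|\le1$. Then $\gamma_{\rm c}\le C$. Moreover, there are sign consistent multipliers with the same $\nabla_x\mathcal L$ and $\|(\lambda,\mu,\nu,\gamma)\|\le C$.*

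*Proof.* Every function $\psi$ with a positive coefficient in (4.1) satisfies $\psi(x)\le0$. For $\psi=-x_\ell$ this follows from $u_\ell\ge\Phi_j/2\ge0$, and the inequality is strict if the pair is curved. These functions belong to $\mathcal A$, because $x$ is near $\bar x$ and $\gamma_\ell>0$ implies $x_\ell\le2t_\ell$.

Lemma 2.2 gives bounded coefficients in which the $\gamma_\ell$ of the curved pairs are unchanged. In a flat pair at most one $\gamma_\ell$ is nonzero, so its new value again comes from some $\xi_j\ge0$. Sign consistency is preserved because the support does not grow. □

LEMMA 4.2. *Let $x$ be a local minimizer of $R(t)$. For every $\varepsilon>0$ there is an $(\varepsilon,1)$-point within distance $\varepsilon$ of $x$ whose multipliers are sign consistent. If the MPEC-CPLD holds at $\bar x$, $x$ is near $\bar x$ and $t$ is small, then $x$ is a KKT point.*

*Proof.* We use the penalty argument of [AHRS17]. Write the constraints as $G_i\ge0$, splitting each equation into two inequalities. Let $y_\sigma$ minimize

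$$f(y)+\|y-x\|^4+\frac\sigma3\sum_i\max(0,-G_i(y))^3$$

over a closed ball around $x$ on which $x$ solves $R(t)$. Then $y_\sigma\to x$ as $\sigma\to\infty$, so $y_\sigma$ is eventually an interior point of the ball.

The multipliers $\sigma\max(0,-G_i(y_\sigma))^2$ are sign consistent, and $\nabla_x\mathcal L\to0$. The Hessian of the penalty function is positive semidefinite at $y_\sigma$. It differs from $\nabla^2_{xx}\mathcal L$ by $o(1)$ and by multiples of $\nabla G_i\nabla G_i^T$ for violated constraints. This proves the first claim.

For the second claim, replace these multipliers by the bounded ones of Lemma 4.1. Then $\xi_j=(t_{1j}\gamma_{1j}+t_{2j}\gamma_{2j})/2$ is bounded as well, and we may pass to the limit along a subsequence. Sign consistency and feasibility of $x$ give complementary slackness. □

The next lemma describes the piece of the boundary on which M-stationarity can be lost. From now on we usually omit the iteration index $k$.

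LEMMA 4.3. *Consider a sequence with $\eta_j\to0$, $\Phi_j=o(\rho_j)$ and $\gamma_{1j}\asymp\gamma_{2j}\asymp1$. Then pair $j$ is curved, $z_j\to-1$, $x_{1j}\asymp\rho_j$ and $x_{2j}\asymp t_{2j}$. Moreover,*

$$(4.2)\qquad -\xi_j\,d^T\nabla^2\Phi_j\,d\asymp d_{1j}^2/\rho_j\qquad\text{whenever }\nabla\Phi_j^Td=0 .$$

*Proof.* The pair is curved by Lemma 3.1(2). For every curved pair with $\xi_j>0$, Lemma 3.1(3) gives

$$(4.3)\qquad \gamma_{1j}/\gamma_{2j}=\eta_j\alpha_{1j}/\alpha_{2j}\asymp\eta_j\delta_{2j}^2/\delta_{1j}^2 .$$

Since $\delta_{1j}+\delta_{2j}=2$, we obtain $\delta_{1j}\asymp\eta_j^{1/2}$ and $\delta_{2j}\to2$. Consequently

$$u_{1j}\asymp\eta_j^{3/2},\quad u_{2j}\asymp1,\quad \alpha_{1j}\asymp1,\quad \alpha_{2j}\asymp\eta_j,\quad \phi''(z_j)\asymp\eta_j^{1/2},\quad \xi_j\asymp t_{1j}.$$

If $\nabla\Phi_j^Td=0$, then $d_{1j}/t_{1j}-d_{2j}/t_{2j}=2d_{1j}/(\alpha_{2j}t_{1j})$. Inserting this into (3.1) gives (4.2). □

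**5. Convergence.** We first reduce M-stationarity to a statement about the multipliers $\gamma$. Both theorems then follow by excluding the situation of Lemma 4.3.

LEMMA 5.1. *Let $t^k\to0$, $\eta^k_j\to0$ for all $j$, and $\varepsilon_k=o(\min_j\rho_j^k)$. Let $x^k\to\bar x$, where $x^k$ satisfies Definition 4.1(a) for $R(t^k)$ and $\varepsilon_k$. Suppose that the MPEC-CPLD holds at $\bar x$ and that $\min(\gamma^k_{1j},\gamma^k_{2j})\to0$ for all $j$. Then $\bar x$ is M-stationary.*

*Proof.* We claim that, for large $k$ and $\ell$ in pair $j$,

$$(5.1)\qquad \xi_j>0,\ \ \nu_\ell>0\quad\Longrightarrow\quad \nu_{\ell'}=0,\ \ \gamma_{\ell'}\le\gamma_\ell .$$

Along a subsequence on which the premise holds, we have $|\Phi_j|\le\varepsilon$ and $|u_\ell|\le\varepsilon/t_\ell\to0$. Since $\phi$ is bounded away from zero, $u_{\ell'}\gtrsim1$. Thus $x_{\ell'}>\varepsilon$ and $\nu_{\ell'}=0$.

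If the pair is flat, then $\gamma_{\ell'}=0$. If it is curved, then $\delta_\ell^3\lesssim\varepsilon/t_\ell$. This gives $\delta_{1j}^2=o(\eta_j)$ if $\ell=(1,j)$, and $\delta_{2j}\to0$ if $\ell=(2,j)$. In both cases (4.3) yields $\gamma_{\ell'}/\gamma_\ell\to0$, which proves (5.1).

In each pair, replace the smaller of $\gamma_{1j},\gamma_{2j}$ by zero, choosing $\gamma_{\ell'}$ in the situation of (5.1). This changes (4.1) by $o(1)$. Afterwards, each pair satisfies

$$(5.2)\qquad \gamma_{1j}=\gamma_{2j}=0,\quad\text{or}\quad \nu_m=\gamma_m=0\ \text{ for one of its indices }m.$$

For large $k$, all functions with positive coefficients belong to $\mathcal A$. By Lemma 2.2 we can make the coefficients bounded without enlarging their support, so (5.2) persists. It also persists in the limit along a subsequence. The limit multipliers, with $\hat\nu=\nu-\gamma$, satisfy Definition 2.1. □

THEOREM 5.1. *Let $(t^k)$ be separated, let $\varepsilon_k=o(\min_j\rho^k_j)$, and let $K\ge0$ be fixed. Let $x^k\to\bar x$, and assume one of the following.*

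1. *Each $x^k$ is a local minimizer of $R(t^k)$.*
2. *Each $x^k$ is an $(\varepsilon_k,K)$-point of $R(t^k)$ with sign consistent multipliers, for instance a second order point.*
3. *Each $x^k$ is an $(\varepsilon_k,K)$-point of $R(t^k)$, and $(\gamma^k_{\rm c})$ is bounded.*

*If the MPEC-CRCQ holds at $\bar x$, then $\bar x$ is M-stationary.*

*Proof.* We may increase $\varepsilon_k$ and assume $\varepsilon_k>0$. Lemma 4.2 reduces case 1 to case 2, and Lemma 4.1 reduces case 2 to case 3. By Lemma 5.1, it suffices to derive a contradiction from

$$\gamma_{1j_0}\asymp\gamma_{2j_0}\asymp1$$

for some $j_0$ along a subsequence. We will construct a direction that is admissible in Definition 4.1(b), has norm $O(\|t\|)$, and moves $x_{1j_0}$ by about $\rho_{j_0}$.

Pass to a subsequence on which the $\varepsilon$-active constraints, the curved pairs and the signs of the $z_j$ do not change. Let $\mathcal F\subset\mathcal A$ consist of the $\varepsilon$-active $g_i$, $h_i$ and $x_\ell$. Then $|\psi(x^k)|\le\varepsilon$ for $\psi\in\mathcal F$. Let $J$ be the set of curved pairs for which $\Phi_j$ is $\varepsilon$-active, and put $\mathcal J=\{1,2\}\times J$. For $m\in\mathcal J$ we have $-\varepsilon\le x_m\le2t_m$, so the function $x_m$ belongs to $\mathcal A$.

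If a flat pair has an $\varepsilon$-active $\Phi_j=2u_\ell$, then $x_\ell\in\mathcal F$. Hence $d$ is admissible in Definition 4.1(b) exactly if

$$(5.3)\qquad d\in\mathcal N(\mathcal F,x^k),\qquad \nabla\Phi_j^Td=0\quad(j\in J).$$

*Step 1: A coordinate can be moved while all much smaller ones stay fixed.* Let $\ell\in\mathcal J$ satisfy $x_\ell/\varepsilon\to+\infty$. On a further subsequence, $|x_m|/x_\ell$ converges in $[0,\infty]$ for every $m\in\mathcal J$. Let $M(\ell)$ be the set of those $m$ for which the limit is zero.

Apply Lemma 2.1(1) with $\mathcal G=\mathcal F\cup\{x_m:m\in M(\ell)\}$ and $\psi_0=x_\ell$. The first alternative would give $x_\ell=o(x_\ell)$. So the second holds, and after multiplication by $x_\ell$ we obtain $D^\ell\in\mathcal N(\mathcal F,x^k)$ with

$$(5.4)\qquad D^\ell_\ell=x_\ell,\qquad \|D^\ell\|\lesssim x_\ell,\qquad D^\ell_m=0\quad(m\in M(\ell)).$$

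For $m\in\mathcal J\setminus M(\ell)$ we have $x_m\gtrsim x_\ell$. In particular,

$$(5.5)\qquad |D^\ell_m|\lesssim|x_m|\qquad\text{for all }m\in\mathcal J .$$

*Step 2: The curved constraints decouple asymptotically.* For $j\in J$ put $\pi(j)=(1,j)$ if $z_j\ge0$, and $\pi(j)=(2,j)$ otherwise. Then $\delta_{\pi(j)}\ge1$, so $x_{\pi(j)}\asymp t_{\pi(j)}$. Writing $\pi=\pi(j)$, we normalize the gradient of $\Phi_j$ as

$$L_j(d)=\frac{\nabla\Phi_j^Td}{\alpha_\pi u_\pi}=\frac{d_\pi}{x_\pi}+\frac{\alpha_{\pi'}}{\alpha_\pi u_\pi}\,\frac{d_{\pi'}}{t_{\pi'}} .$$

Let $\ell$ be as in Step 1 and $m\in\{\pi,\pi'\}$. We claim:

$$(5.6)\qquad\text{if }x_\ell/t_m\text{ tends to }0\text{ or }\infty,\text{ then the term of }L_j(D^\ell)\text{ that contains }D^\ell_m\text{ tends to }0.$$

If $m\in M(\ell)$, the term vanishes. Otherwise $x_\ell\lesssim x_m\lesssim t_m$, so $x_\ell/t_m\to0$. For $m=\pi$, the term is $O(x_\ell/t_m)$. For $m=\pi'$, we have $|\Phi_j|\le\varepsilon=o(u_m)$. Lemma 3.1(3) then gives $u_m\asymp\delta_m^3$ and $\alpha_\pi\asymp u_m^{2/3}$. Since $u_m\gtrsim x_\ell/t_m$, the term is

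$$O\big(u_m^{-2/3}\,x_\ell/t_m\big)=O\big((x_\ell/t_m)^{1/3}\big).$$

This proves (5.6).

We apply Step 1 to $\ell=\pi(i)$, $i\in J$, and to $\ell_0=(1,j_0)$. This is possible because $x_{\pi(i)}\asymp t_{\pi(i)}$ and, by Lemma 4.3, $x_{\ell_0}\asymp\rho_{j_0}$. By (S1), (5.4) and (5.6),

$$\big(L_j(D^{\pi(i)})\big)_{i,j\in J}\to\text{identity matrix},\qquad L_j(D^{\ell_0})\to0\quad(j\in J).$$

Hence there are $w_i\to0$ such that

$$d=D^{\ell_0}+\sum_{i\in J}w_iD^{\pi(i)}$$

satisfies (5.3). By (5.4) and (5.5),

$$(5.7)\qquad \|d\|\lesssim\|t\|,\qquad d_{\ell_0}=(1+o(1))\,x_{\ell_0}\asymp\rho_{j_0}.$$

*Step 3: Negative curvature.* Collect the terms of (4.1) that belong to $g$, $h$, the bounds and the flat pairs into a sum $\sum_{\psi\in\mathcal F}c_\psi\nabla\psi$ with real coefficients. This sum equals

$$\nabla f-\nabla_x\mathcal L+\sum_{m\in\mathcal J}\gamma_me_m,$$

which is bounded because $\gamma_{\rm c}$ is. By Lemma 2.1(2), $\sum c_\psi d^T\nabla^2\psi\,d=O(\|d\|^2)$. All $\Phi_j$ are concave. Using (4.2) and (5.7), we find constants $c,C>0$ with

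$$-K\|d\|^2\le d^T\nabla_{xx}^2\mathcal L\,d\le C\|d\|^2+\xi_{j_0}d^T\nabla^2\Phi_{j_0}d\le C\|d\|^2-c\rho_{j_0}.$$

Thus $\rho_{j_0}\lesssim\|t\|^2$, which contradicts (S2). □

Without constant rank, Step 1 is not available. For analytic data we obtain the required variation in another way, by differentiating the solution with respect to the two scales of one pair.

THEOREM 5.2. *Let $\theta$ be real analytic near $[-1,1]$, and let $f,g,h$ be real analytic near $\bar x$. Let $t^k_\ell=\tau_k^{a_\ell}$, where $\tau_k\to0$, the $a_\ell>0$ are linearly independent over $\mathbb Q$, and $a_{1j}<a_{2j}$ for all $j$. Let $x^k\to\bar x$, where each $x^k$ is a local minimizer or a second order point of $R(t^k)$. If the MPEC-CPLD holds at $\bar x$, then $\bar x$ is M-stationary.*

*Proof.* By Lemmas 4.2 and 4.1, $x^k$ is a KKT point for large $k$, and $\gamma_{\rm c}$ is bounded. By Lemma 5.1, it suffices to exclude that

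$$(5.8)\qquad c\le\gamma_{1j},\gamma_{2j}\le1/c$$

for some $j$ and some $c>0$ along a subsequence. We may assume that the same constraints are active along this subsequence. We use the terminology and the facts of Appendix A.

*Step 1: A smooth family of solutions.* Let $B$ be a small open box around $\bar x$. Consider all tuples $(t,x,\lambda,\mu,\nu,\xi)$ such that

- $x\in B$ is a KKT point of $R(t)$ with these multipliers and with the given active set;
- (5.8) holds;
- $x$ is a local minimizer, or Definition 4.1(b) holds with $\varepsilon=K=0$.

This set is definable. Choose a definable selection $t\mapsto(x(t),\lambda(t),\dots)$ on its projection $P$ to $t$-space. The selection is $C^2$ on a definable open set $O\subset P$ such that $P\setminus O$ has empty interior. The set $P$ contains infinitely many $t^k$. By Lemma A.2(1), $O$ contains almost all terms of every $a$-sequence.

Put $X_i(t)=x_{ij}(t)$ and $Y_i(t)=\gamma_{ij}(t)$ for $i=1,2$. Lemma 4.3, applied to the selected points $x(t^k)$, gives

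$$X_1\asymp\rho_j=t_{1j}^{-1/2}t_{2j}^{3/2},\qquad X_2\asymp t_{2j},\qquad Y_1\asymp Y_2\asymp1 .$$

By Lemma A.2(3), at $t=t^k$ we have

$$(5.9)\qquad \frac{\partial(\log X_1,\log X_2)}{\partial(\log t_{1j},\log t_{2j})}\to\begin{pmatrix}-1/2&3/2\\0&1\end{pmatrix},\qquad \frac{\partial(Y_1,Y_2)}{\partial(\log t_{1j},\log t_{2j})}\to0 .$$

*Step 2: A feasible curve.* Fix a large $k$. Near $x(t^k)$, the equation $\Phi_j(\cdot,t^k)=0$ defines $x_{2j}$ as a $C^2$ function of $x_{1j}$, with slope $-Y_1/Y_2$ at $x(t^k)$. The first matrix in (5.9) is invertible. By the inverse function theorem there is a $C^2$ curve $t(s)$ through $t(0)=t^k$, along which only $t_{1j}$ and $t_{2j}$ vary, such that $y(s)=x(t(s))$ satisfies

$$y_{1j}(s)=(1+s)\,y_{1j}(0),\qquad \Phi_j(y(s),t^k)=0 .$$

All constraints other than $\Phi_j$ are the same in $R(t(s))$ and $R(t^k)$. Hence $y(s)$ is feasible for $R(t^k)$, with constant active set.

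At $s=0$ we have $\dot y_{1j}\asymp\rho_j$ and $|\dot y_{2j}|\lesssim\rho_j$. Thus the derivatives of $\log y_{1j}$ and $\log y_{2j}$ are bounded as $k\to\infty$. By (5.9), so are those of $\log t_{1j}(s)$ and $\log t_{2j}(s)$. Therefore the derivatives $\dot Y_i$ of $Y_i(t(s))$ at $s=0$ tend to zero.

*Step 3: Negative curvature.* The active constraints other than $\Phi_j$ vanish along $y$. The KKT conditions of $R(t(s))$ therefore give

$$\frac d{ds}f(y(s))=-Y_1(t(s))\,\dot y_{1j}(s)-Y_2(t(s))\,\dot y_{2j}(s).$$

Differentiating $\Phi_j(y(s),t^k)=0$ twice at $s=0$ gives

$$Y_1\ddot y_{1j}+Y_2\ddot y_{2j}=-\xi_j\,\dot y^T\nabla^2\Phi_j\,\dot y .$$

By (4.2), this quantity is $\asymp\rho_j$. For large $k$ it follows that

$$(f\circ y)''(0)=o(\rho_j)+\xi_j\,\dot y^T\nabla^2\Phi_j\,\dot y<0 .$$

So $y(0)$ is not a local minimizer of $R(t^k)$. It is not a second order point with the selected multipliers either. Indeed, $f=\mathcal L$ along $y$ for these multipliers, so $(f\circ y)''(0)=\dot y^T\nabla^2_{xx}\mathcal L\,\dot y$, and $\dot y$ is orthogonal to all active gradients. This contradicts the choice of the selection. □

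For $\theta_{\sin}$ and $\theta_{\rm pol}$, the rule (3.2) meets the conditions on the scales in both theorems.

**6. Examples.** The first example shows that the original scheme does not have the property of Theorem 5.1. When $p=1$ we omit the index $j$.

EXAMPLE 6.1. Let $\theta$ be even, let $t_1=t_2=\tau$, and consider

$$\min\ x_0\quad\text{s.t.}\quad x_0+3x_1+x_2\ge0,\quad x_0+x_1+3x_2\ge0,\quad 0\le x_1\perp x_2\ge0 .$$

The MPEC-CRCQ and the MPEC-MFCQ hold at the origin. At the point $\tau\theta(0)\,(-2,\tfrac12,\tfrac12)$, the active constraints are $g_1$, $g_2$ and $\Phi$. Their gradients are independent, and the multipliers $\lambda=(\tfrac12,\tfrac12)$, $\gamma=(2,2)$ are positive. The critical cone is $\{0\}$, so this point is a strict local minimizer of $R(t)$ that satisfies the second order sufficient condition.

These points converge to the origin. There, $\lambda_1+\lambda_2=1$ and $\hat\nu=-(3\lambda_1+\lambda_2,\ \lambda_1+3\lambda_2)$. Both components are negative, so the limit is not M-stationary.

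It is not enough to stretch all pairs in the same way.

EXAMPLE 6.2. Let $p=2$, $\theta=\theta_{\rm pol}$, $t_{11}=t_{12}$ and $t_{21}=t_{22}$, with $t\to0$ and $\eta\to0$. Parametrize the arc $\Phi_j=0$ by $1+z_j=\eta^{1/2}w_j$. Since $\theta(z)+z=(1+z)^3(3-z)/8$, we have

$$x_{1j}=\rho\,(w_j^3/4+o(1)),\qquad x_{2j}=t_{21}-\rho\,(w_j+o(1)).$$

The error terms and their derivatives tend to zero locally uniformly in $w_j$. Put

$$r_1=x_{11}-8x_{12},\qquad r_2=x_{22}-x_{21}-4x_{12}.$$

On the product of the two arcs, $(r_1,r_2)/\rho$ converges to $\big((w_1^3-8w_2^3)/4,\ w_1-w_2-w_2^3\big)$, which has a nondegenerate zero at $w=(2,1)$. Hence $r_1=r_2=0$ at points $x^k\to0$ of this product. At these points, positive multiples of $\nabla\Phi_1$ and $\nabla\Phi_2$ converge to $n_1=e_{11}+3e_{21}$ and $n_2=4e_{12}+3e_{22}$.

The vectors $n_1,n_2,\nabla r_1,\nabla r_2$ are independent. For large $k$, the function

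$$F(x)=-(n_1+n_2)^Tx+\tfrac1{20}\big(|r_1|+|r_2|\big)$$

therefore has a positive derivative at $x^k$ in every direction $d\ne0$ with $\nabla\Phi_j^Td\le0$ for $j=1,2$. So $x^k$ is a strict local minimizer of $F$ on the relaxed set.

With two epigraph variables, minimizing $F$ under the complementarity constraints is an MPEC with linear data. Every multiplier $\hat\nu$ at the origin is a subgradient of $F$ and has four negative components. The limit is not M-stationary.

Next, analyticity in Theorem 5.2 cannot be replaced by smoothness, whatever the scales.

EXAMPLE 6.3. Let $p=1$ and let $t^k\to0$ be arbitrary. The ratio $\alpha_1/\alpha_2$ takes every positive value along the arc $\Phi(\cdot,t^k)=0$. So the arc contains a point $(b_k,c_k)>0$ at which $\nabla\Phi$ is parallel to $(1,1)$. Pass to a subsequence with $b_{k+1}<b_k/2$.

A sum of bumps with disjoint supports and rapidly decreasing heights gives $\omega\in C^\infty(\mathbb R)$ with $\omega(b_k)=0\ne\omega'(b_k)$ for all $k$. Then $\omega(0)=\omega'(0)=0$. Consider

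$$\min\ x_0-x_1-x_2\quad\text{s.t.}\quad x_0+\omega(x_1)\ge0,\quad x_0-\omega(x_1)\ge0,\quad 0\le x_1\perp x_2\ge0 .$$

The MPEC-MFCQ holds at the origin. At $(0,b_k,c_k)$ the three active gradients are independent, with multipliers $\lambda=(\tfrac12,\tfrac12)$ and $\gamma=(1,1)$. These points are strict local minimizers of $R(t^k)$. Their limit has $\hat\nu=(-1,-1)$ and is not M-stationary.

Finally, we examine the remaining hypotheses and the conclusion of Theorem 5.1.

EXAMPLE 6.4. Let $p=1$, with no variable $x_0$ and no constraints $g,h$. The MPEC-LICQ holds, and the scales $t^k\to0$ are arbitrary.

1. The second order condition is needed. For $f=-x_1-x_2$, the points $(b_k,c_k)$ of Example 6.3 are KKT points, and their limit has $\hat\nu=(-1,-1)$.
2. Strong stationarity cannot be concluded. For $f=-x_2$, the points $(2t_1^k,0)$ are local minimizers, and their limit has $\hat\nu=(0,-1)$.
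3. The bound on $\gamma_{\rm c}$ in case 3 is needed. This is the effect described in [KS15]. Let $f=x_2-x_1$ and $\varepsilon_k>0$, and take $x^k=(x_1^k,0)$ with $x_1^k<t_1^k$ so close to $t_1^k$ that $\Phi\ge-\varepsilon_k$. Choose $\xi$ so that $\gamma_1=1$, and put $\nu=(0,1+\gamma_2)$. Then $\nabla_x\mathcal L=0$ and the $\varepsilon_k$-active gradients span $\mathbb R^2$, so $x^k$ is an $(\varepsilon_k,0)$-point. The limit has $\hat\nu=(-1,1)$ and is not even C-stationary.

### Appendix A.

The first auxiliary result is the classical theorem on functional dependence.

LEMMA A.1. *Let $\psi_0,\dots,\psi_r$ be $C^2$ functions that vanish at $\bar x$. Suppose that $\nabla\psi_1(\bar x),\dots,\nabla\psi_r(\bar x)$ are linearly independent, and that $\nabla\psi_0(y),\dots,\nabla\psi_r(y)$ are linearly dependent for all $y$ near $\bar x$. Then $\psi_0=\Psi(\psi_1,\dots,\psi_r)$ near $\bar x$, where $\Psi$ is $C^2$ and $\Psi(0)=0$.*

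*Proof.* Complete $\psi_1,\dots,\psi_r$ to a local coordinate system. The partial derivatives of $\psi_0$ with respect to the added coordinates vanish. □

We call a set or map *definable* if it is globally subanalytic. This class contains the semialgebraic sets and the restrictions of analytic functions to compact boxes. It is closed under first order definitions, which include differentiation and local minimality. We use the following facts [DM96].

- Every definable family of nonempty sets has a definable selection.
- A definable map is $C^2$ on a definable open set whose complement in the domain has empty interior.
- A definable subset of $\mathbb R^m$ is a finite union of cells. With $t=(t',t_m)$, a cell is given by $t'\in S'$ together with $t_m=\zeta(t')$ or $\zeta_1(t')<t_m<\zeta_2(t')$. Here $S'$ and the functions are definable, and $\zeta_1=-\infty$, $\zeta_2=\infty$ are allowed.

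We also use the preparation theorem [LR97, DS02]. For definable $F:\mathbb R^m\to\mathbb R$ and $\kappa\in(0,1)$, the space $\mathbb R^m$ is covered by finitely many definable sets, on each of which

$$(\mathrm A.1)\qquad F(t)=A(t')\,|t_m-\zeta(t')|^r\,W(t),\qquad t_m\ne\zeta(t'),\qquad |W-1|<\kappa,$$

with $r\in\mathbb Q$ and definable $A,\zeta,W$. Functions defined on a subset are extended by zero.

Let $a\in(0,\infty)^m$ have $\mathbb Q$-linearly independent entries. An *$a$-sequence* is a sequence $t^k\in(0,\infty)^m$ with $\log t^k_\ell/\log\tau_k\to a_\ell$ for all $\ell$, for some $\tau_k\to0^+$. We write $t^q=\prod_\ell t_\ell^{q_\ell}$. The following consequence of the preparation theorem is of a kind familiar in valuation theory. We include its proof.

LEMMA A.2.

1. *A definable set contains either almost all terms of every $a$-sequence, or only finitely many terms of each. In the first case it has nonempty interior.*
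2. *If $F$ is definable, then either $F$ eventually vanishes along every $a$-sequence, or there are $c\ne0$ and $q\in\mathbb Q^m$ such that $F/t^q\to c$ along every $a$-sequence.*
3. *Let $F$ be definable and $C^1$ on an open set that contains almost all terms of every $a$-sequence. If $F\asymp t^q$ along one $a$-sequence, with $q\in\mathbb Q^m$, then $t_\ell\,\partial_\ell F/F\to q_\ell$ along every $a$-sequence.*

*Proof.* Any choice of points from the boxes $\prod_\ell[t^k_\ell,2t^k_\ell]$ around an $a$-sequence is again an $a$-sequence. So a set that contains almost all terms of every $a$-sequence contains these boxes for large $k$. This proves the statement on the interior.

We prove the rest of parts 1 and 2 by induction on $m$, the case $m=0$ being trivial. By induction, a definable $\zeta(t')$ is eventually zero or asymptotic to some $c\,(t')^q$. The number $a_m$ is not a rational combination of the other entries of $a$. Hence either $\zeta/t_m\to0$ along all $a$-sequences, or $|\zeta|/t_m\to\infty$ along all of them. In both cases $t_m-\zeta(t')$ is asymptotic to a fixed nonzero multiple of a monomial with rational exponents. In particular, its eventual sign does not depend on the sequence. Together with the induction hypothesis for $S'$, this proves part 1 for cells, and hence in general.

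By part 1, one of the sets in the preparation theorem contains almost all terms of every $a$-sequence. Apply the induction hypothesis to $A$ in (A.1). Either $F$ eventually vanishes, or there are $c\ne0$ and $q\in\mathbb Q^m$ such that all limit points of $F/t^q$, along all $a$-sequences, lie between $(1-\kappa)c$ and $(1+\kappa)c$. The vector $q$ does not depend on $\kappa$, since it is determined by $a^Tq=\lim\log|F|/\log\tau_k$. As $\kappa$ is arbitrary, all limit points coincide. This proves part 2.

In part 3, part 2 shows that $F/t^q\to c\ne0$ along every $a$-sequence. Apply the mean value theorem to $\log|F/t^q|$, as a function of $\log t_\ell$, between $t^k$ and the point with $t_\ell^k$ doubled. It follows that the definable function $G=t_\ell\,\partial_\ell F/F-q_\ell$ tends to zero along an $a$-sequence of intermediate points. By part 2, $G$ is eventually zero or asymptotic to $c'\,t^{q'}$ with $a^Tq'>0$. Hence $G\to0$ along every $a$-sequence. □
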